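# Dominant Sets and Evolutionary Stability: A Short Proof of a Corrected Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dominant sets give a combinatorial description of clusters, and evolutionary stable strategies (ESS) give a game-theoretic one. The main theorem of Torsello, Rota Bulò and Pelillo asserts that, barring ties in payoff, the two descriptions agree even for asymmetric affinities. We show that this theorem is false as stated, and give a short proof of a corrected version. With the weights as printed, both implications fail on three elements. Once a transposition in the weights is corrected, every ESS with no pure best reply outside its support comes from a dominant set, and every dominant set yields a Nash equilibrium. This equilibrium is an ESS exactly when all non-empty subsets of the set have positive total weight for the symmetrized affinities. For symmetric affinities the corrections change nothing, and we obtain the original theorem in full.

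## 1. Introduction

Pairwise clustering looks for sets of elements that support one another more than they support the rest. For symmetric affinities, Pavan and Pelillo [7, 8] formalized this idea through recursively defined weights, and related the resulting *dominant sets* to strict local maxima of a quadratic form on the simplex. Torsello, Rota Bulò and Pelillo [11] proposed an extension to asymmetric affinities in which ESS's replace local maxima; see [9] for a survey. Their main result [11, Theorem 2] makes two assertions:

- *Direct part.* The characteristic vector of a dominant set is an ESS.
- *Converse part.* If an ESS has no pure best reply outside its support, that support is a dominant set.

The argument sketched in [11] follows Pavan's treatment of the symmetric case [6]. It expresses the weights as signed determinants of bordered matrices, omitting the proof of these identities. It then solves a bordered system by Cramer's rule and invokes the bordered Hessian test. We know of no other route in the literature, and of no earlier counterexample.

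The statement cannot be proved as it stands, for two independent reasons. First, the printed weights average a row of the affinity matrix where a column is needed, and this breaks both parts. Second, the bordered Hessian test requires symmetry, and the direct part remains false after the weights are repaired. With the repaired weights, we prove the converse part for every real matrix and determine exactly when the direct part holds.

The simplification comes from one observation. Let $J$ be the all-ones matrix. For *every* real $t$, the recursion defining the weights is the expansion of a determinant formed from $tJ-A$. This gives a closed form by a one-line induction. The closed form yields the equilibrium conditions at once, and taking $t$ large settles stability. Neither the bordered system nor the bordered Hessian test is needed, and no result of [6, 7, 8, 11] is used.

The other ingredients are classical. Cofactor formulas for equalizing strategies go back to Kaplansky [5] and to Shapley and Snow [10]. The definiteness criterion for an ESS is due to Haigh [3]. Removing a linear constraint by adding a large square is the device of Finsler [2], which Debreu [1] used to derive determinantal tests. We prove what we need of each.

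## 2. Stability in the grouping game

Let $O=\{1,\dots,n\}$, and let $A=(a_{ij})$ be any real $n\times n$ matrix, where $a_{ij}$ is the payoff of $i$ against $j$. We write a prime for transposition, $\mathbf 1$ for an all-ones vector, and $A_T$ for the principal submatrix on $T\subseteq O$. A vector indexed by $T$ is identified with its extension by zeros to $O$.

Let $\Delta$ be the set of probability vectors on $O$. For $\mathbf x\in\Delta$, the *support* and the set of *pure best replies* are

$$\sigma(\mathbf x)=\{i: x_i>0\},\qquad \Omega(\mathbf x)=\{i:(A\mathbf x)_i=\max_k (A\mathbf x)_k\}.$$

The strategy $\mathbf x$ is a *Nash equilibrium* if $\sigma(\mathbf x)\subseteq\Omega(\mathbf x)$. It is an *ESS* if, in addition, $\mathbf x'A\mathbf y>\mathbf y'A\mathbf y$ for every $\mathbf y\in\Delta\setminus\{\mathbf x\}$ with $\mathbf y'A\mathbf x=\mathbf x'A\mathbf x$.

Stability is governed by the following condition on a non-empty set $S$:

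$$\mathbf z'A\mathbf z<0\quad\text{for all non-zero }\mathbf z\in\mathbb R^S\text{ with }\mathbf 1'\mathbf z=0. \tag{1}$$

**Fact 1.** *Let $\mathbf x$ be a Nash equilibrium with support $S$. If $\mathbf x$ is an ESS, then (1) holds. If (1) holds and $\Omega(\mathbf x)=S$, then $\mathbf x$ is an ESS.*

*Proof.* Every $\mathbf y\in\Delta$ with $\sigma(\mathbf y)\subseteq S$ satisfies $\mathbf y'A\mathbf x=\mathbf x'A\mathbf x$. When $\Omega(\mathbf x)=S$, no other strategy does. For these $\mathbf y$,

$$\mathbf y'A\mathbf y-\mathbf x'A\mathbf y=(\mathbf y-\mathbf x)'A(\mathbf y-\mathbf x).$$

Since $\mathbf x$ is positive on $S$, the non-zero differences $\mathbf y-\mathbf x$ are, up to scaling, exactly the vectors in (1). □

From now on we put

$$M=tJ-A,$$

where $t$ is a real parameter. We call $M_S$ *positive definite* if $\mathbf z'M_S\mathbf z>0$ for all real $\mathbf z\neq\mathbf 0$, whether or not $M_S$ is symmetric.

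**Fact 2.** *Condition (1) holds if and only if $M_S$ is positive definite for some $t$.*

*Proof.* We have $\mathbf z'M\mathbf z=t(\mathbf 1'\mathbf z)^2-\mathbf z'A\mathbf z$, which gives the "if" part. Now assume (1). The unit vectors of $\mathbb R^S$ with $\mathbf z'A\mathbf z\ge0$ form a compact set on which $\mathbf 1'\mathbf z\ne0$. Choose $t>0$ larger than all values of $\mathbf z'A\mathbf z/(\mathbf 1'\mathbf z)^2$ on this set. □

## 3. Characterization of the stable strategies

We first check that the binary characterization in [11] needs no correction. We then prove the main result, which does not depend on the binary case.

### 3.1. Binary affinities

Consider a loopless directed graph on $O$ with adjacency matrix $C$. A non-empty set $S$ is a *doubly-linked clique* if any two of its vertices are joined in both directions. It is *saturated* if no vertex outside $S$ receives an edge from every vertex of $S$.

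**Theorem 1** ([11]). *Let $A=C'+\alpha I$ with $1/2<\alpha<1$. The ESS's are exactly the uniform distributions on saturated doubly-linked cliques.*

*Proof.* We condense the argument of [11]. Let $\mathbf x$ be an ESS with support $S$. For distinct $i,j\in S$, condition (1) with $\mathbf z=\mathbf e_i-\mathbf e_j$ gives $a_{ij}+a_{ji}>2\alpha>1$. So $S$ is a doubly-linked clique. On $S$ the payoffs $(A\mathbf x)_i=1-(1-\alpha)x_i$ are equal, so $\mathbf x$ is uniform.

Now let $\mathbf x$ be uniform on any doubly-linked clique $S$. Then $|S|(A\mathbf x)_i$ equals $|S|-1+\alpha$ for $i\in S$, and counts the edges from $S$ to $i$ otherwise. Thus $\mathbf x$ is a Nash equilibrium exactly when $S$ is saturated, and then $\Omega(\mathbf x)=S$. The form in (1) equals $-(1-\alpha)\mathbf z'\mathbf z$, so Fact 1 finishes the proof. □

### 3.2. Continuous affinities

For non-empty $T\subseteq O$, $j\in T$ and $i\notin T$, let

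$$\phi_T(i,j)=a_{ij}-\frac1{|T|}\sum_{k\in T}a_{kj}. \tag{2}$$

This compares the support that $j$ gives to $i$ with the average support that $j$ gives to $T$. The definition printed in [11] has $a_{jk}$ in place of $a_{kj}$. The two agree for symmetric $A$, and Section 4 shows that the printed one fails in general.

The *weights* are defined by

$$w_{\{i\}}(i)=1,\qquad w_{T\cup\{i\}}(i)=\sum_{j\in T}\phi_T(i,j)\,w_T(j)\quad(i\notin T). \tag{3}$$

Write $\mathbf w_T=(w_T(i))_{i\in T}$, and let $W(T)=\mathbf 1'\mathbf w_T$ be the *total weight*. Both depend only on $A_T$. A non-empty set $S$ is *dominant* if $W(T)>0$ for all non-empty $T\subseteq S$, and

1. $w_S(i)>0$ for every $i\in S$;
2. $w_{S\cup\{i\}}(i)<0$ for every $i\notin S$.

Its *characteristic vector* is $\mathbf x^S=\mathbf w_S/W(S)$. Finally, $\overline W$ denotes the total weight computed from $\overline A=(A+A')/2$.

**Theorem 2.** *Let $A$ be any real square matrix, with weights given by (2) and (3).*

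*(a) If $S$ is dominant, then $\mathbf x^S$ is a Nash equilibrium with $\sigma(\mathbf x^S)=\Omega(\mathbf x^S)=S$.*

*(b) This equilibrium is an ESS if and only if $\overline W(T)>0$ for all non-empty $T\subseteq S$. In particular, it is an ESS whenever $A_S$ is symmetric.*

*(c) Conversely, if $\mathbf x$ is an ESS with $\sigma(\mathbf x)=\Omega(\mathbf x)=S$, then $S$ is dominant and $\mathbf x=\mathbf x^S$.*

*Proof.* **The weights.** Fix any $t$. Since $M\mathbf w_T=tW(T)\mathbf 1-A\mathbf w_T$, the recursion (3) reads

$$w_{T\cup\{i\}}(i)=(A\mathbf w_T)_i-\frac1{|T|}\sum_{k\in T}(A\mathbf w_T)_k=\frac1{|T|}\sum_{k\in T}(M\mathbf w_T)_k-(M\mathbf w_T)_i. \tag{4}$$

We claim that $w_T(i)$ is the determinant of $M_T$ with column $i$ replaced by $\mathbf 1$. In terms of the adjugate matrix, this says

$$\mathbf w_T=\operatorname{adj}(M_T)\mathbf 1,\qquad\text{and so}\qquad M_T\mathbf w_T=\det(M_T)\mathbf 1. \tag{5}$$

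The claim is clear for singletons. Assume it for $T$, take $i\notin T$, and let $\mathbf r=(m_{ij})_{j\in T}$. Then (4) gives

$$w_{T\cup\{i\}}(i)=\det M_T-\mathbf r'\operatorname{adj}(M_T)\mathbf 1=\det\begin{pmatrix}M_T&\mathbf 1\\ \mathbf r'&1\end{pmatrix}.$$

The last equality is expansion along the last row and column, and holds even if $M_T$ is singular. This proves the claim by induction on $|T|$.

By (5) with $t=0$, the vector $A\mathbf w_T$ has a constant value $\lambda_T$ on $T$. Equations (4) and (5) now give

$$(A\mathbf w_T)_i=\begin{cases}\lambda_T,& i\in T,\\ \lambda_T+w_{T\cup\{i\}}(i),& i\notin T,\end{cases} \tag{6}$$

$$\det M_T=t\,W(T)-\lambda_T\quad\text{for all }t. \tag{7}$$

**Positivity.** Suppose that $S$ satisfies (1), and choose $t$ as in Fact 2. For non-empty $T\subseteq S$, the matrix $M_T$ is positive definite. Its real eigenvalues are therefore positive, and the others occur in conjugate pairs, so $\det M_T>0$. By (5), $\mathbf w_T\ne\mathbf 0$ and

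$$W(T)=\frac{\mathbf w_T'M_T\mathbf w_T}{\det M_T}>0. \tag{8}$$

**Part (a).** By condition 1, $\mathbf x^S$ lies in $\Delta$ and has support $S$. By condition 2 and (6), $\Omega(\mathbf x^S)=S$.

**Part (b).** By Fact 1, $\mathbf x^S$ is an ESS exactly when (1) holds, and (1) is the same condition for $A$ and for $\overline A$. If it holds, then (8) applied to $\overline A$ gives $\overline W(T)>0$ for all non-empty $T\subseteq S$.

Conversely, let all these $\overline W(T)$ be positive. By (7) applied to $\overline A$, the principal minors of $(tJ-\overline A)_S$ are positive for large $t$. A symmetric matrix with positive leading principal minors is positive definite (Sylvester's criterion), so Fact 2 gives (1).

If $A_S$ is symmetric, then $\overline W(T)=W(T)>0$ for all non-empty $T\subseteq S$, so the criterion is met.

**Part (c).** Fact 1 gives (1). Hence (8) holds for all non-empty $T\subseteq S$, and $M_S$ is invertible for the $t$ chosen there. This matrix sends $\mathbf x$ to a multiple of $\mathbf 1$, because $A\mathbf x$ is constant on $S$. By (5), it sends $\mathbf w_S$ to a non-zero multiple of $\mathbf 1$. So $\mathbf x$ is a multiple of $\mathbf w_S$, and summing coordinates gives $\mathbf w_S=W(S)\mathbf x$. As $W(S)>0$, condition 1 follows from $\sigma(\mathbf x)=S$, and condition 2 follows from $\Omega(\mathbf x)=S$ and (6). □

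For symmetric $A$, this proves both parts of the original theorem with no added hypothesis. For general $A$, it shows how to amend the definition. Part (a) and the equivalence in (b) used only conditions 1 and 2. Therefore, *a non-empty set $S$ is the support of an ESS $\mathbf x$ with $\Omega(\mathbf x)=S$ if and only if it satisfies conditions 1 and 2 and $\overline W(T)>0$ for all non-empty $T\subseteq S$.* Since Sylvester's criterion needs only leading minors, it suffices to test the $|S|$ initial segments of any one ordering of $S$.

## 4. Why the corrections are needed

In this section we refute the uncorrected statement using non-negative affinities with zero diagonal. The examples are cyclic games of a familiar kind [4, 12]; our only addition is to compute their weights. For $p>0$, let

$$A=\begin{pmatrix}0&p&0\\0&0&1\\1&0&0\end{pmatrix},\qquad A\mathbf x=(px_2,\;x_3,\;x_1)'.$$

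The largest payoff against any $\mathbf x\in\Delta$ is positive. So if a Nash equilibrium uses an element, it also uses the next one in cyclic order. It therefore has full support, and equating payoffs shows that the only equilibrium is

$$\mathbf x^*=(p,1,p)'/(2p+1).$$

When $\mathbf 1'\mathbf z=0$ we have $\mathbf z'A\mathbf z=pz_1z_2-(z_1+z_2)^2$. By Fact 1, $\mathbf x^*$ is an ESS exactly when $p<4$.

Under either definition of $\phi$ we have $w_{\{i,j\}}(i)=a_{ij}$, so all singletons and pairs have positive total weight. Thus $O$ is dominant exactly when all entries of $\mathbf w_O$ are positive.

### 4.1. The printed weights

With $a_{jk}$ in place of $a_{kj}$ in (2), the recursion gives

$$\mathbf w_O=\left(p-\tfrac12,\;\tfrac12,\;p-\tfrac{p^2}2\right)'.$$

For $p=3/2$ this is $(1,\frac12,\frac38)'$. The set $O$ is dominant, but $\mathbf x^O\neq\mathbf x^*$ is not even a Nash equilibrium. So the direct part fails.

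For $p=3$, the strategy $\mathbf x^*$ is an ESS with $\sigma(\mathbf x^*)=\Omega(\mathbf x^*)=O$, but $w_O(3)=-3/2$. So the converse part fails too.

### 4.2. The corrected weights

Definition (2) is evidently the intended one: by (5) at $t=0$, its weights are the signed bordered determinants used in the proof in [11]. It gives

$$\mathbf w_O=(p,1,p)',$$

so $O$ is dominant for every $p>0$. Yet for $p\ge4$ the game has no ESS at all. For a direct check, take $p=5$, so that $\mathbf x^O=(5,1,5)'/11$. The strategy $\mathbf y=(6,2,3)'/11$ is a best reply to $\mathbf x^O$, and

$$\mathbf y'A\mathbf y=\frac{84}{121}>\frac{83}{121}=(\mathbf x^O)'A\mathbf y.$$

The faulty step in [11] is the deduction of (1) from the positivity of $W$. Here $W(O)=2p+1$ is always positive, whereas $\overline W(O)=p(4-p)/4$ changes sign exactly where stability is lost.

## 5. Conclusions

We identified the dominant-set weights, defined with column averages, as $\operatorname{adj}((tJ-A)_T)\mathbf 1$ for every $t$. This identity gives a short proof of the theorem of [11] for symmetric affinities, and of its converse part for arbitrary affinities. The direct part is false in general. A dominant set always yields a Nash equilibrium, and the total weights of the symmetrized affinities decide whether that equilibrium is an ESS.

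## References

[1] G. Debreu. Definite and semidefinite quadratic forms. *Econometrica*, 20:295–300, 1952.

[2] P. Finsler. Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. *Comment. Math. Helv.*, 9:188–192, 1937.

[3] J. Haigh. Game theory and evolution. *Adv. Appl. Probab.*, 7:8–11, 1975.

[4] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[5] I. Kaplansky. A contribution to von Neumann's theory of games. *Ann. of Math.*, 46:474–479, 1945.

[6] M. Pavan. *A new graph-theoretic approach to clustering, with applications to computer vision*. PhD thesis, Università Ca' Foscari, Venice.

[7] M. Pavan and M. Pelillo. A new graph-theoretic approach to clustering and segmentation. In *Proc. IEEE Conf. Computer Vision and Pattern Recognition*, pp. 145–152, 2003.

[8] M. Pavan and M. Pelillo. Dominant sets and pairwise clustering. *IEEE Trans. Pattern Anal. Machine Intell.*, 29:167–172, 2007.

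[9] S. Rota Bulò and M. Pelillo. Dominant-set clustering: A review. *European J. Oper. Res.*, 262:1–13, 2017.

[10] L. S. Shapley and R. N. Snow. Basic solutions of discrete games. In *Contributions to the Theory of Games I*, pp. 27–35. Princeton University Press, 1950.

[11] A. Torsello, S. Rota Bulò, and M. Pelillo. Grouping with asymmetric affinities: A game-theoretic perspective. In *Proc. IEEE Conf. Computer Vision and Pattern Recognition*, 2006.

[12] E. C. Zeeman. Population dynamics from game theory. In *Global Theory of Dynamical Systems*, Lecture Notes in Math. 819, pp. 471–497. Springer, 1980.
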